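# When Semidefinite Approximations of Copositive Prices Are Convex Hull Prices

Claude

*Autonomous unpublished manuscript*

## Abstract

Copositive duality assigns shadow prices to markets with binary decisions, but computations often replace the copositive cone by a semidefinite one. We ask which prices this replacement produces. We study single-node unit commitment with linear costs, $T$ periods, generators of size at most $\bar P$, and a tight, bounded formulation of each generator. The relaxation may be strengthened by any valid quadratic inequalities that each involve at most $k$ generators.

If the convex hull price is constant within distance $80kT\bar P$ of the demand, we prove that the relaxation has exactly the value and the marginal price of convex hull pricing. If that price varies over this range, its variation bounds both differences. For $n$ heterogeneous generators whose scaled convexified cost has a differentiable limit, it follows that even adding all cuts on $o(n)$ generators gives the convex hull price in the limit. The exact copositive price can stay far from it, and the range $o(n)$ is optimal. In replicated markets at generic interior demands, exact coincidence also holds for linearly many levels of Parrilo's hierarchy.

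## 1 Introduction

A convex market is priced by the multipliers of its demand constraints. A market with start-up decisions must be convexified first, and the price depends on how this is done. Convex hull pricing (CHP) convexifies each generator separately and leaves a duality gap, which is paid as uplift. Guo et al. (2021) convexify the whole market. They write unit commitment (UC) as a completely positive program and read prices from the dual copositive program (COP).

Because COPs are hard to solve, Guo et al. (2021) price Scarf's example with a semidefinite program (SDP). They report, without an explanation, that the resulting price equals the convex hull price at every demand tested. This is surprising, since the SDP is meant to approximate a program with no duality gap. It raises our question: *does the SDP approximate the copositive price, or does it only recompute the convex hull price?*

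We show that the second answer is correct when the convex hull price changes little over a demand range of many generator sizes. Convex hull pricing lets generators randomize and clears the market in expectation. The lifted demand constraint also requires total supply to have zero variance. With enough generators near the margin, that variance can be cancelled by pairwise correlations so weak that no test on a small group of generators rejects them.

We work throughout with a single node, linear costs, and generators whose linear relaxations are bounded and equal to their convex hulls. A relaxation has *width* $k$ if it adds to the standard SDP only valid quadratic inequalities on at most $k$ generators each. Our results are as follows.

(1) Suppose the convex hull price exists, and differs from its value at the given demand by at most $\varepsilon$ in the $\ell_1$ norm, whenever each period's demand moves by up to $80kT\bar P$. Then a relaxation of width $k$ improves the convex hull bound by at most $4T\bar P\varepsilon$. Its marginal prices are within $14kT\varepsilon$ of the convex hull price, and within $4\varepsilon$ if all cuts of width $k$ are used (Theorem 1). No symmetry is assumed. For $\varepsilon=0$ we determine all optimal demand multipliers (Corollary 1).

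(2) Fix $T$ and $\bar P$, and let the number $n$ of generators grow so that the scaled convexified cost has a differentiable limit. With all cuts of width $o(n)$, or any cuts of fixed width, marginal prices converge to the convex hull price and the improvement in the bound tends to zero (Corollary 2). This can fail at width $\alpha n$ for every $\alpha>0$.

(3) In an $N$-fold replicated market at a generic interior demand, the first $\Omega(N)$ levels of Parrilo's hierarchy give exactly the convex hull price (Theorem 2).

Section 2 reviews earlier work, and Section 3 defines the relaxations and their prices. Section 4 contains the main construction. Section 5 proves (1) and (2), and Section 6 proves (3). Section 7 returns to Scarf's example.

## 2 Literature Review

Section 2.1 discusses conic pricing. Section 2.2 credits the mathematical ideas closest to ours.

### 2.1 Conic Pricing for Nonconvex Markets

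Restricted pricing fixes the optimal commitment and uses the multipliers of the remaining linear program (O'Neill et al., 2005). CHP uses a subgradient of the convexified cost, and its uplift equals the duality gap (Hogan and Ring, 2003; Gribik et al., 2007).

Copositive pricing rests on the reformulation of Burer (2009). This reformulation has no duality gap on bounded problems (Brown et al., 2024; Cifuentes et al., 2024), although the latter authors show that the dual optimum need not be attained. Ghosh et al. (2026) identify the exact copositive marginal price with the derivative of the UC cost, which they call the centralized convex hull price. They recover the usual convex hull price from a decomposed program that omits the lifted demand constraint. We keep that constraint, and use "convex hull price" only in the usual sense.

Guo et al. (2026) define prices by differentiating the value of an SDP relaxation, and give conditions under which lost opportunity cost is bounded by the relaxation gap. We use their notion of price. They and Zhao et al. (2026) report strong SDP bounds in experiments. To our knowledge, no earlier work determines when the coupled SDP has the value and the price of CHP. Table 1 places our results.

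**Table 1: Marginal prices produced by different cones**

| Cone | Market | Marginal price | Reference |
|---|---|---|---|
| Copositive | Differentiable UC cost | Derivative of UC cost | Ghosh et al. (2026) |
| Width $k$ | CHP constant within $80kT\bar P$ | Equals CHP | Corollary 1 |
| All cuts of width $o(n)$ | Large, differentiable limit | Tends to CHP | Corollary 2 |
| Parrilo, first $\Omega(N)$ levels | Replicated, generic interior demand | Equals CHP | Theorem 2 |

### 2.2 Limits of Convex Relaxations

The Shapley–Folkman lemma bounds the duality gap of a separable problem independently of the number of agents (Starr, 1969; Aubin and Ekeland, 1976). We bound the part of that gap which an SDP can close. In a different setting, Gu et al. (2022) show that an SDP constraint does not improve the McCormick bound of separable bilinear programs.

The closest precedent is the theorem of Grigoriev (2001) that low-degree sums of squares cannot detect that a sum of many binary variables is an integer. It concerns feasibility with equal weights, and we use it in Section 6. Theorem 1 needs a different argument, because its generators are arbitrary and it bounds derivatives as well as values. Our construction is a local, second-moment analogue of joint mixability, which asks for random variables with given marginals and a constant sum (Wang and Wang, 2016).

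## 3 Duality for Semidefinite Approximations

Section 3.1 describes the market. Section 3.2 defines the relaxations and their prices, and Section 3.3 restates feasibility in terms of moments.

### 3.1 Preliminaries

Generator $g\in\{1,\dots,n\}$ chooses $x_g$ from a nonempty set $\mathcal X_g$. After adding slack variables, this set is given by $x_g\ge0$, linear equations, and binary restrictions. Write $\mathcal X=\prod_g\mathcal X_g$, list all generators' equations as $a_j^\top x=b_j$, and let $\mathcal B$ index the binary variables. We make the following standing assumption.

**Assumption (A).** The linear relaxation of each $\mathcal X_g$ is bounded and equals $\operatorname{conv}\mathcal X_g$.

The UC model of Guo et al. (2021) satisfies (A) once the upper bounds on its binary variables are written out. Indeed, its commitment constraints are totally unimodular, and outputs can be scaled with commitments.

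The cost is $c^\top x$. The supply is $Hx=\sum_gH_gx_g\in\mathbb R^T$, and $h_t^\top$ denotes row $t$ of $H$. Fix $\bar P>0$ such that $\|H_g(x_g-x_g')\|_\infty\le\bar P$ for all $g$ and all $x_g,x_g'\in\mathcal X_g$. Define

$$
v(d)=\min\{c^\top x: Hx=d,\ x\in\mathcal X\},\qquad
\bar v(d)=\min\{c^\top x: Hx=d,\ x\in\operatorname{conv}\mathcal X\}.
$$

Infeasible problems have value $+\infty$. A *convex hull price* at $d$ is a subgradient $\pi$ of the polyhedral convex function $\bar v$ at $d$.

### 3.2 Relaxations of Bounded Width

We identify a symmetric matrix $\Omega$ with the quadratic function $(1,x)^\top\Omega(1,x)$. Let $\mathcal S^+$, $\mathcal N$ and $\mathcal C$ be the positive semidefinite, entrywise nonnegative and copositive cones. For a convex cone $\mathcal K$ with dual $\mathcal K^*$, let

$$
\begin{aligned}
v_{\mathcal K}(d)=\min\quad & c^\top x && \text{(1a)}\\
\text{s.t.}\quad & h_t^\top x=d_t,\quad h_t^\top Xh_t=d_t^2\quad\forall t && \text{(1b)}\\
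& a_j^\top x=b_j,\quad a_j^\top Xa_j=b_j^2\quad\forall j,\qquad x_i=X_{ii}\quad\forall i\in\mathcal B && \text{(1c)}\\
& Y=\begin{bmatrix}1&x^\top\\ x&X\end{bmatrix}\in\mathcal K^*. && \text{(1d)}
\end{aligned}
$$

The dual is the *pricing problem*. It maximizes

$$
\Phi(d)=\rho+\sum_t(\lambda_td_t+\Lambda_td_t^2)+\sum_j(\gamma_jb_j+\beta_jb_j^2)
\tag{2}
$$

over all multipliers for which the matrix $\Omega$ of the function

$$
c^\top x-\rho-\sum_t\big(\lambda_th_t^\top x+\Lambda_t(h_t^\top x)^2\big)-\sum_j\big(\gamma_ja_j^\top x+\beta_j(a_j^\top x)^2\big)-\sum_{i\in\mathcal B}\delta_i(x_i-x_i^2)
\tag{3}
$$

lies in $\mathcal K$. Here $\rho$ is the multiplier of the corner entry of $Y$. Copositive pricing takes $\mathcal K=\mathcal C$, and its standard SDP approximation takes $\mathcal K=\mathcal S^++\mathcal N$.

**Definition 1.** For $k\ge2$, let $\mathcal L_k$ be the convex cone generated by the quadratic functions that are nonnegative on $\mathcal X$ and involve at most $k$ generators. A cone has *width $k$* if it equals $\mathcal S^++\mathcal L$ for a convex cone $\mathcal L$ with $\mathcal N\subseteq\mathcal L\subseteq\mathcal L_k$. The largest such cone is $\mathcal K_k=\mathcal S^++\mathcal L_k$.

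The standard SDP has width 2, with or without products of the generators' linear inequalities. Adding triangle inequalities gives width 3. The cone $\mathcal K_k$ contains every copositive matrix that involves at most $k$ generators.

**Definition 2.** A vector $m$ is a *marginal price* of $\mathcal K$ at $d$ if $v_{\mathcal K}(d)$ is finite and $v_{\mathcal K}(d+e)\ge v_{\mathcal K}(d)+m^\top e+o(\|e\|)$ as $e\to0$.

Where $v_{\mathcal K}$ is differentiable, its gradient is the only marginal price. The definition also covers prices read from a dual solution.

**Proposition 1.** *Let $\mathcal K$ have width $k$. Then $\bar v\le v_{\mathcal K}\le v_{\mathcal K_k}\le v$. If $v_{\mathcal K}(d)$ is finite, it is attained and equals the value of the pricing problem. Every optimal solution of that problem gives a marginal price $m_t=\lambda_t+2\Lambda_td_t$.*

*Proof.* By (A), every $x$ feasible for (1) lies in $\operatorname{conv}\mathcal X$. Also $(1,x)(1,x)^\top\in\mathcal K_k^*\subseteq\mathcal K^*$ for $x\in\mathcal X$. This gives the inequalities.

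For duality we adapt the Slater argument of Cifuentes et al. (2024). By boundedness, the span of the $a_j$ contains an entrywise positive vector $a$. For small $\sigma>0$, the function $1+\sum_j(a_j^\top x)^2-\sigma(1+a^\top x)^2$ lies in $\mathcal S^+$. Hence $1+\sum_j(a_j^\top x)^2$ is interior to $\mathcal S^++\mathcal N$. Giving $\rho$ and all $\beta_j$ the same very negative value makes the pricing problem strictly feasible, and conic duality applies.

Finally, the dual feasible set does not depend on demand. An optimal solution therefore has $\Phi\le v_{\mathcal K}$ everywhere, with equality at $d$. So $\nabla\Phi(d)$ is a marginal price. □

**Remark 1.** Burer's theorem gives $v_{\mathcal C}=v$. With an optimal commitment fixed, the cost is a convex function of demand that lies above $v$ and touches it at $d$. Every exact copositive marginal price is thus a restricted price.

### 3.3 Means and Covariances

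Write $Y(x,\Sigma)$ for the matrix in (1d) with $X=xx^\top+\Sigma$. We call $x$ its mean and $\Sigma$ its covariance, even when $\Sigma$ is indefinite. The matrix is positive semidefinite and satisfies (1b) exactly when

$$
Hx=d,\qquad \Sigma\succeq0,\qquad \Sigma H^\top=0. \tag{4}
$$

The mixture $(1-\tau)Y(x,\Sigma)+\tau Y(y,\Sigma')$ has covariance

$$
(1-\tau)\Sigma+\tau\Sigma'+\tau(1-\tau)(y-x)(y-x)^\top. \tag{5}
$$

Call $Y(x,\Sigma)$ *$k$-realizable* if, for every set $J$ of at most $k$ generators, some finitely supported distribution on $\prod_{g\in J}\mathcal X_g$ has mean $x_J$ and covariance $\Sigma_{JJ}$. The first and second moments of these distributions form a compact convex set. By separation, $k$-realizability is therefore equivalent to membership in $\mathcal L_k^*$. It also implies (1c).

## 4 A Method for Moving the Demand

To bound a price, we must move an arbitrary solution of (1) to a nearby demand at a controlled cost. Randomizing the generators moves the mean supply but creates variance, which (4) forbids. Section 4.1 removes this variance, and Section 4.2 constructs two moves.

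### 4.1 Cancelling the Variance of Supply

For each $g$, let $(S_g,\mu_g)$ be a finite probability space. It carries a random decision $x_g\in\mathcal X_g$ and a random label $\theta_g\in[-1,1]^T$ with mean zero. Put $y_g=\mathbb Ex_g$ and $\xi_g=H_g(x_g-y_g)$, so that $\|\xi_g\|_\infty\le\bar P$. Let $L=kT\bar P$, and assume

$$
\sum_g\mathbb E[\theta_g\xi_g^\top]=26L\,I. \tag{6}
$$

We will cancel the variance of these decisions together with an additional covariance $M$, of one of two kinds.

(a) $M=\sigma uu^\top$, where $0\le\sigma\le1$ and $\|Hu\|_\infty\le3\bar P$. Here $u_g=\mathbb E[\phi_gx_g]$ for random variables $\phi_g\in[-1,1]$ with mean zero.

(b) $M$ is block diagonal, with
$$M_g=\tfrac12\mathbb E_{s,s'}\big[W_g(s,s')(x_g(s)-x_g(s'))(x_g(s)-x_g(s'))^\top\big].$$
Here $s,s'$ are independent with law $\mu_g$, and $W_g$ is symmetric and nonnegative with $\mathbb E_{s'}W_g(s,s')\le3$ for every $s$.

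**Lemma 1.** *Under (6), and for $M$ of either kind, there is a $k$-realizable $Y(y,\Sigma)$ with $\Sigma+M\succeq0$ and $(\Sigma+M)H^\top=0$.*

*Proof.* Let $S$ be the disjoint union of the $S_g$. Let $\mathcal H$ be the space of functions on $S$ with mean zero on each $S_g$, with inner product $\langle f,f'\rangle=\sum_g\mathbb E_{\mu_g}[ff']$. We regard $\xi,\theta,\phi$ as functions on $S$, and write $\xi^t$ for coordinate $t$ of $\xi$. A vector $a$ defines $\hat a\in\mathcal H$ by $\hat a(s)=a_g^\top(x_g(s)-y_g)$ for $s\in S_g$. In particular, $\hat h_t=\xi^t$.

Define an operator $B$ on $\mathcal H$. In case (a), let $Bf=\sigma\langle\phi,f\rangle\phi$. In case (b), let $(Bf)(s)=\mathbb E_{s'}[W_g(s,s')(f(s)-f(s'))]$ for $s\in S_g$. In both cases,

$$
B\succeq0,\qquad a^\top Ma=\langle\hat a,B\hat a\rangle,\qquad \|(B\xi)(s)\|_\infty\le3\bar P,
$$

where operators act on $\xi$ coordinatewise. In case (b) we also have $B\preceq6I$.

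*Step 1: a projection that removes supply.* Set

$$
V=\sum_g\mathbb E[\xi_g\xi_g^\top],\qquad \kappa=26L\bar P,\qquad \eta=\frac{T\bar P^2}{\kappa}=\frac1{26k},\qquad \zeta=(V+\kappa I)^{-1}(\xi+\bar P\theta).
$$

By (6), $\sum_g\mathbb E[\zeta_g\xi_g^\top]=I$. Hence the operator $\Pi f=f-\sum_t\langle\zeta^t,f\rangle\xi^t$ annihilates every $\xi^t$.

We have $\|\xi+\bar P\theta\|_2\le2\sqrt T\bar P$ pointwise, and $z/(z+\kappa)^2\le1/(4\kappa)$ for $z\ge0$. Thus, for all $s\in S$ and $q\in\mathbb R^T$,

$$
|\zeta(s)^\top q|\le2\eta\|q\|_\infty/\bar P,\qquad \zeta(s)^\top V\zeta(s)\le\eta. \tag{7}
$$

The second quantity is the squared norm in $\mathcal H$ of the function $\zeta(s)^\top\xi$.

*Step 2: the projection changes each entry only slightly.* A kernel $F$ on $S\times S$ acts by $(Ff)(s)=\sum_g\mathbb E_{s'\sim\mu_g}[F(s,s')f(s')]$. Write $\|F\|_\infty$ for its largest absolute entry. Call a symmetric kernel *centered* if all its rows lie in $\mathcal H$.

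For a self-adjoint operator $A$ on $\mathcal H$, expansion gives $\Pi^*A\Pi=A-\Psi_A$, where

$$
\Psi_A(s,s')=\zeta(s)^\top(A\xi)(s')+\zeta(s')^\top(A\xi)(s)-\big\langle\zeta(s)^\top\xi,\ A(\zeta(s')^\top\xi)\big\rangle. \tag{8}
$$

This kernel is symmetric, centered, and linear in $A$.

Let $D$ be a symmetric centered kernel supported on $\bigcup_gS_g\times S_g$. Its operator norm is at most $\|D\|_\infty$, and $\|(D\xi)(s)\|_\infty\le\bar P\|D\|_\infty$. From (7) and (8),

$$
\|\Psi_I\|_\infty\le5\eta,\qquad \|\Psi_D\|_\infty\le5\eta\|D\|_\infty,\qquad \|\Psi_B\|_\infty\le18\eta. \tag{9}
$$

For the last bound, each of the first two terms of (8) is at most $6\eta$ in absolute value. The third is at most $36\eta^2\le6\eta$ in case (a), and at most $6\eta$ in case (b).

*Step 3: restoring each generator's own moments.* Map $D$ to the restriction of $\Psi_{I+B+D}$ to $\bigcup_gS_g\times S_g$. By (9), this is a contraction on the kernels $D$ just described. Let $D$ be its fixed point, and put $\Psi=\Psi_{I+B+D}$. Then $\|D\|_\infty\le\|\Psi\|_\infty\le23\eta+5\eta\|D\|_\infty$. Since $k\ge2$,

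$$
\|D\|_\infty\le\|\Psi\|_\infty\le\frac{23}{26k-5}\le\frac1k. \tag{10}
$$

Define the symmetric matrix $\Sigma$ by $a^\top\Sigma a=\langle\hat a,(I+D-\Psi)\hat a\rangle$. Then

$$
a^\top(\Sigma+M)a=\langle\Pi\hat a,(I+B+D)\Pi\hat a\rangle.
$$

The right side is nonnegative by (10), and it vanishes for $a=h_t$. This proves $\Sigma+M\succeq0$ and $(\Sigma+M)H^\top=0$.

*Step 4: realizability.* Because $D$ cancels the diagonal blocks of $\Psi$, the block $\Sigma_{gg}$ is the covariance of $x_g$. For $g\ne g'$, the block $\Sigma_{gg'}$ is the cross-covariance under the density $1-\Psi(s_g,s_{g'})$ with respect to $\mu_g\times\mu_{g'}$.

It remains to realize these pair densities simultaneously on a set $J$ with $|J|\le k$. We use the round-robin edge coloring. Identify $J$ with a subset of $\mathbb Z_k$, and let $E_j$ consist of the pairs of distinct elements of $J$ with sum $j$. Each $E_j$ is a matching, and each pair lies in exactly one of them. Consider

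$$
\frac1k\sum_{j\in\mathbb Z_k}\ \prod_{\{g,g'\}\in E_j}\big(1-k\Psi(s_g,s_{g'})\big).
$$

This function is nonnegative by (10). Since $\Psi$ is centered, each factor integrates to one in either of its variables. The function is therefore a probability density with respect to $\prod_{g\in J}\mu_g$, with marginals $\mu_g$ and pair densities $1-\Psi$. □

### 4.2 Short and Long Moves

Fix a demand $d$ and a convex hull price $\pi$ at $d$. Put $R=80L$, and assume that

$$
\omega=\max_{\|e\|_\infty\le R}\big\{\bar v(d+e)-\bar v(d)-\pi^\top e\big\}
$$

is finite. We measure costs relative to $\pi$, through

$$
\ell(x)=c^\top x-\bar v(d)-\pi^\top(Hx-d),\qquad \ell_{\mathcal K}(d')=v_{\mathcal K}(d')-\bar v(d)-\pi^\top(d'-d).
$$

The affine function $\ell$ is nonnegative on $\operatorname{conv}\mathcal X$. Its minimum over the feasible set of (1) at demand $d'$ is $\ell_{\mathcal K}(d')$.

The following distributions supply the labels. Suppose $r>0$ and $\|q-d\|_\infty+r\le R$. For each $\theta\in\{-1,1\}^T$, choose a solution $w^\theta$ attaining $\bar v(q+r\theta)$. Let $\nu_g(q,r)$ draw $\theta_g$ uniformly from $\{-1,1\}^T$, and then draw $x_g$ from a finitely supported distribution on $\mathcal X_g$ with mean $w_g^{\theta_g}$. The overall mean $w$ satisfies

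$$
Hw=q,\qquad \ell(w)\le\omega,\qquad \sum_g\mathbb E[\theta_g(H_gx_g)^\top]=\mathbb E[\theta(q+r\theta)^\top]=rI. \tag{11}
$$

The first move works for every relaxation of width $k$.

**Proposition 2.** *Let $\mathcal K$ have width $k$. If $\|d'-d\|_\infty\le L$, $\|e\|_\infty\le3\bar P$ and $0\le\tau\le1$, then*
$$\ell_{\mathcal K}(d'+\tau e)\le\ell_{\mathcal K}(d')+\tfrac12\tau\omega.$$

*Proof.* We may assume that (1) is feasible at $d'$. Let $Y^*=Y(x^*,\Sigma^*)$ be optimal there. Form $\mu_g$ from two disjoint parts of probability $1/2$:

- In the first, $\phi_g=-1$, $\theta_g=0$, and $x_g$ has a finitely supported distribution on $\mathcal X_g$ with mean $x_g^*$.
- In the second, $\phi_g=1$, and $(\theta_g,x_g)$ has law $\nu_g(d'+2e,52L)$, with mean decision $w_g$.

The second law is defined because $L+6\bar P+52L\le R$. By (11), condition (6) holds. Moreover $y=(x^*+w)/2$, and the vector of case (a) is $u=y-x^*$, with $Hu=e$.

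Apply Lemma 1 with $M=(1-\tau)uu^\top$, and set $Y^\tau=(1-\tau)Y^*+\tau Y(y,\Sigma)$. Write $\mathcal K=\mathcal S^++\mathcal L$. Both matrices in the mixture satisfy (1c) and lie in $\mathcal L^*$, so the same holds for $Y^\tau$.

By (5), the covariance of $Y^\tau$ is $(1-\tau)\Sigma^*+\tau(\Sigma+M)$. Hence $Y^\tau$ satisfies (4) at demand $d'+\tau e$, and it is feasible there. At its mean, $\ell$ equals $(1-\tau/2)\ell(x^*)+(\tau/2)\ell(w)\le\ell(x^*)+\tau\omega/2$. □

For $\mathcal K_k$ we can randomize the optimal solution itself. This allows a longer move at comparable cost, and removes the factor $kT$ from the price bound.

**Proposition 3.** *If $\|d'-d\|_\infty\le L$, $\|e\|_\infty\le39L$ and $0\le\tau\le2/3$, then*
$$\ell_{\mathcal K_k}(d'+\tau e)\le\ell_{\mathcal K_k}(d')+\tfrac53\tau\omega.$$

*Proof.* Again assume feasibility at $d'$, and let $Y(x^*,\Sigma^*)$ be optimal there. It is $k$-realizable, so some finitely supported $\mu_g^*$ on $\mathcal X_g$ has mean $x_g^*$ and covariance $\Sigma_{gg}^*$. Form $\mu_g$ from three disjoint parts of probability $1/3$:

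$$
\mu_g^*\ \text{ with }\theta_g=0,\qquad \nu_g(d'+e,\,39L),\qquad \nu_g\big(d'+(3\tau-1)e,\,39L\big).
$$

These laws are defined because $|3\tau-1|\le1$ and $79L\le R$. By (11), condition (6) holds, and

$$
Hy=d'+\tau e,\qquad \ell(y)\le\tfrac13\ell(x^*)+\tfrac23\omega.
$$

In every local distribution realizing $Y(x^*,\Sigma^*)$, replace each generator independently, with probability $\tau$, by a fresh draw from the second part. The new moments depend only on $x^*$, $\Sigma^*$ and the replacement laws. They therefore agree across sets of generators and define a $k$-realizable matrix $Y(\tilde x,\tilde\Sigma)$. Its mean satisfies

$$
H\tilde x=d'+\tau e,\qquad \ell(\tilde x)\le(1-\tau)\ell(x^*)+\tau\omega.
$$

Resampling multiplies the off-diagonal covariance blocks by $(1-\tau)^2$. For the diagonal blocks, use the identity $\operatorname{Cov}(x_g)=\frac12\mathbb E[(x_g-x_g')(x_g-x_g')^\top]$ for independent copies. This gives

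$$
\tilde\Sigma=(1-\tau)^2\Sigma^*+\tau M^0,
$$

where $M^0$ has the form (b). Its weight $W_g(s,s')$ is $9(1-\tau)$ if one state is in the first part and the other is in the second. The weight is $9\tau$ if both are in the second part, and zero otherwise. Each row average is at most 3.

Apply Lemma 1 with $M=(1-\tau)M^0$. The matrix $(1-\tau)Y(\tilde x,\tilde\Sigma)+\tau Y(y,\Sigma)$ is $k$-realizable, and by (5) its covariance is

$$
(1-\tau)^3\Sigma^*+\tau(\Sigma+M)+\tau(1-\tau)(y-\tilde x)(y-\tilde x)^\top.
$$

All three terms are positive semidefinite and annihilate $H^\top$. So the matrix is feasible at $d'+\tau e$. At its mean, $\ell$ is at most $\big((1-\tau)^2+\tau/3\big)\ell(x^*)+\frac53\tau\omega$. The claim follows because $\ell(x^*)\ge0$ and its coefficient is at most one. □

## 5 Application I: Pricing in Heterogeneous Markets

Section 5.1 proves the main bound. Section 5.2 treats exact coincidence, and Section 5.3 treats large markets and sharpness.

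### 5.1 Distance from Convex Hull Pricing

We use the Shapley–Folkman lemma (Starr, 1969). For sets $Z_g\subseteq\mathbb R^T$, it states that every point of $\sum_g\operatorname{conv}Z_g$ is a sum of points $p_g\in\operatorname{conv}Z_g$, with $p_g\in Z_g$ for all but at most $T$ indices.

**Theorem 1.** *Assume (A), and let $k\ge2$ and $R=80kT\bar P$. Suppose $\bar v$ is finite on the box $\|d'-d\|_\infty\le R$. Let $\pi$ be a convex hull price at $d$, and put*

$$
\varepsilon=\frac1R\max_{\|e\|_\infty\le R}\big\{\bar v(d+e)-\bar v(d)-\pi^\top e\big\}.
$$

*Then for every cone $\mathcal K$ of width $k$:*

*(i) $0\le v_{\mathcal K}(d)-\bar v(d)\le4T\bar P\varepsilon$;*

*(ii) every marginal price $m$ of $\mathcal K$ at $d$ satisfies $\|m-\pi\|_1\le14kT\varepsilon$;*

*(iii) if $\mathcal K=\mathcal K_k$, every such price satisfies $\|m-\pi\|_1\le4\varepsilon$.*

*Proof.* In the notation of Section 4.2, $\omega=80L\varepsilon$.

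(i) The function $\ell$ is a sum of affine functions of the individual $x_g$. It is nonnegative on $\operatorname{conv}\mathcal X$ and vanishes at any solution $\bar x$ attaining $\bar v(d)$. Its zero set in $\mathcal X$ is therefore a product $\mathcal Z=\prod_g\mathcal Z_g$, and $\bar x_g\in\operatorname{conv}\mathcal Z_g$.

Apply the Shapley–Folkman lemma to $d$ and the sets $H_g\mathcal Z_g$. Replace each exceptional summand by any point of its set. This gives $x^0\in\mathcal Z$ whose supply $d'=Hx^0$ satisfies $\|d'-d\|_\infty\le T\bar P$. In particular, $\ell_{\mathcal K_k}(d')=0$.

Now use Proposition 3 with $\tau=1/(39k)$ and $e=39k(d-d')$:

$$
v_{\mathcal K_k}(d)-\bar v(d)\le\frac{5\omega}{117k}=\frac{400}{117}T\bar P\varepsilon.
$$

Proposition 1 completes the proof of (i).

(ii) Take $d'=d$ in Proposition 2 and let $\tau\downarrow0$. By Definition 2, $(m-\pi)^\top e\le\omega/2$ whenever $\|e\|_\infty\le3\bar P$. Thus $\|m-\pi\|_1\le\omega/(6\bar P)\le14kT\varepsilon$.

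(iii) The same argument with Proposition 3 gives $39L\|m-\pi\|_1\le5\omega/3$. Thus $\|m-\pi\|_1\le400\varepsilon/117$. □

**Remark 2.** If $e$ attains the maximum and $\pi'$ is a convex hull price at $d+e$, convexity gives $\varepsilon\le\|\pi'-\pi\|_1$. So the improvement from lifting is controlled by the *variation* of the convex hull price, while the duality gap can be proportional to the price itself.

**Remark 3.** By (i) and Proposition 2, $v_{\mathcal K}$ is finite and Lipschitz near $d$. Marginal prices therefore exist at almost every nearby demand, whether or not the dual optimum is attained.

### 5.2 Exact Coincidence

**Corollary 1.** *Assume (A), let $\mathcal K$ have width $k$, and suppose $\bar v$ is affine with gradient $\pi$ on the box of radius $80kT\bar P$ around $d$. Then $v_{\mathcal K}=\bar v$ near $d$. A pair $(\lambda,\Lambda)$ extends to an optimal solution of the pricing problem if and only if*

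$$
\lambda_t+2\Lambda_td_t=\pi_t\quad\text{and}\quad\Lambda_t\le0\qquad\forall t. \tag{12}
$$

*Proof.* Here $\omega=0$, so Theorem 1(i) and Proposition 2 give $v_{\mathcal K}=\bar v$ near $d$. For an optimal dual solution, $\Phi-\bar v$ has a local maximum at $d$. The first- and second-order conditions give (12).

Conversely, (A) and linear programming duality give $\gamma$ with

$$
c-H^\top\pi-\sum_j\gamma_ja_j\ge0,\qquad \pi^\top d+\sum_j\gamma_jb_j=\bar v(d).
$$

Take $\lambda=\pi$, this $\gamma$, and all other multipliers zero. Then $\Omega\in\mathcal N$ and $\Phi(d)=\bar v(d)$. As in Cifuentes et al. (2024), we may add squared constraints. Adding $-\sum_t\Lambda_t(h_t^\top x-d_t)^2$ to (3), with $\Lambda\le0$, preserves feasibility and the objective value. This produces every pair in (12). □

In this regime, the cost left uncovered by the dual objective is $v(d)-\bar v(d)$, which is the entire uplift of convex hull pricing.

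### 5.3 Large Markets

**Corollary 2.** *Consider markets with $n\to\infty$ generators that satisfy (A), with $T$ and $\bar P$ fixed. Suppose the functions $q'\mapsto\bar v_n(nq')/n$ are finite and converge pointwise on a neighborhood of $q$. Suppose the limit is differentiable at $q$ with gradient $\pi^\infty$, and let $d_n/n\to q$.*

*Use either the cones $\mathcal K_{k_n}$ with $k_n=o(n)$, or any cones of a fixed width. Then the relaxation value at $d_n$ exceeds $\bar v_n(d_n)$ by $o(1)$. All marginal prices of the relaxation at $d_n$, and all convex hull prices at $d_n$, converge to $\pi^\infty$.*

*Proof.* Suppose finite convex functions $f_n$ converge pointwise near $q$ to a function $f$ differentiable at $q$, and let $q_n\to q$. Then all subgradients of $f_n$ at $q_n$ converge to $\nabla f(q)$ (Rockafellar, 1970, Theorem 24.5). Hence convex hull prices along any demand sequence $d_n+o(n)$ converge to $\pi^\infty$. Since $R=o(n)$, Remark 2 gives $\varepsilon\to0$. Now apply Theorem 1. □

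**Example 1.** Let $T=1$. Generator $g$ has $0\le p_g\le z_g$, $z_g\in\{0,1\}$, and cost $(1+g/n)z_g$. Choose $d_n$ with $d_n/n\to1/2$ and fractional part in $[1/4,3/4]$.

The cost $v_n$ is constant near $d_n$, so the exact copositive marginal price is 0. The duality gap is at least $1/4$. On the other hand, $\bar v_n(nq)/n\to q+q^2/2$. By Corollary 2, the standard SDP, and also $\mathcal K_k$ for any $k=o(n)$, closes a vanishing part of this gap, and its marginal prices tend to $3/2$.

**Remark 4 (sharpness).** Suppose at most $k$ generators have more than one feasible decision. A feasible matrix for $\mathcal K_k$ is then the moment matrix of a distribution on $\mathcal X$, because the remaining generators have zero variance. By (4), this distribution meets demand almost surely, so $v_{\mathcal K_k}=v$.

For $0<\alpha\le1$, take Example 1 with $k=\lfloor\alpha n\rfloor$ generators, add $n-k$ units with fixed output, and shift demand accordingly. The convex hull price tends to $3/2$, while the price of $\mathcal K_k$ is 0. Thus $o(n)$ cannot be replaced by $\alpha n$ in Corollary 2.

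Similarly, take $k$ units with $0\le p_g\le z_g$ and cost $z_g$. Then $\bar v(d)=d$ on $[0,k]$, but the price of $\mathcal K_k$ is 0 at every noninteger demand in this interval. The radius in Corollary 1 must therefore grow linearly in $k$.

## 6 Application II: Parrilo's Hierarchy in Replicated Markets

The SDP can also be strengthened by raising its degree. Level $r$ of the hierarchy of Parrilo (2000) is the cone $\mathcal Q_r$ of matrices $\Omega$ for which

$$
\Big(\sum_iy_i^2\Big)^r\sum_{i,j}\Omega_{ij}y_i^2y_j^2
$$

is a sum of squares. It satisfies $\mathcal S^++\mathcal N\subseteq\mathcal Q_r\subseteq\mathcal C$. Theorem 1 does not cover the higher levels, but replication lets us use the following result.

**Lemma 2** (Grigoriev, 2001; see also Lee et al., 2016, Appendix C). *Let $D,N'$ be positive integers, and let $t$ be real with $D\le t\le N'-D$. There is a linear functional $G$ on polynomial functions of degree at most $2D$ on $\{0,1\}^{N'}$ such that $G(1)=1$, $G(f^2)\ge0$ for $\deg f\le D$, and $G\big((\sum_iz_i-t)f\big)=0$ for $\deg f<2D$.*

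The hypothesis below holds at every interior point of the domain of $\bar v$ outside finitely many hyperplanes.

**Theorem 2.** *Fix a market satisfying (A) and a demand $q$ near which $\bar v$ is affine with gradient $\pi$. There is $\alpha>0$ such that the following holds for the market with $N$ copies of each generator and demand $d=Nq$. If $0\le r\le\alpha N-3$, the pricing problem over $\mathcal Q_r$ has optimal value $N\bar v(q)$, and its optimal pairs $(\lambda,\Lambda)$ are exactly those in (12).*

*Proof.* Define $\ell$ and its zero set $\mathcal Z$ for the original market at $q$. Every demand near $q$ lies in $\operatorname{conv}H\mathcal Z$. We can therefore choose $x^0,\dots,x^l\in\mathcal Z$, whose supplies affinely span $\mathbb R^T$, and write $q=\sum_j\alpha_jHx^j$ as a convex combination with all $\alpha_j>0$. Put $\alpha=\min_j\alpha_j/(2l)$. Every $q'$ close enough to $q$ has such a representation with weights satisfying $|\alpha_j'-\alpha_j|\le\alpha$.

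From the $N$ copies of the market, form disjoint groups $I_1,\dots,I_l$ of sizes $N_j=\lfloor N(\alpha_j+\alpha_0/l)\rfloor$. Copy $i\in I_j$ runs $x^0$ if $z_i=0$ and $x^j$ if $z_i=1$. The remaining copies run $x^0$. This defines a decision $x(z)$ of the replicated market. With $t_j=N\alpha_j'$, its supply is

$$
p(z)=Nq'+\sum_{j=1}^l\Big(\sum_{i\in I_j}z_i-t_j\Big)H(x^j-x^0), \tag{13}
$$

and its cost is $N\bar v(q)+\pi^\top(p(z)-Nq)$.

Both $t_j$ and $N_j-t_j$ are at least $\alpha N-1\ge r+2$. Apply Lemma 2 to each group with $D=r+2$, and let $G$ be the product of the resulting functionals. Its moment matrix is a principal submatrix of a Kronecker product of positive semidefinite matrices. So $G(f^2)\ge0$ for $\deg f\le r+2$. It also annihilates each group equation times any polynomial of degree less than $2r+4$.

Take a feasible solution of the pricing problem, and put

$$
F(z)=(1,x(z))^\top\Omega(1,x(z)),\qquad U(z)=\Big(1+\sum_ix_i(z)\Big)^r.
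$$

Each $\sqrt{x_i(z)}$ depends on at most one binary variable, so it is affine on the cube. Substituting $y=(1,\sqrt{x(z)})$ in the definition of $\mathcal Q_r$ gives $G(UF)\ge0$. Likewise, $U-1$ is a sum of squares of functions of degree at most $r$, so $G(U)\ge1$.

By (3), $F(z)=N\bar v(q)+\pi^\top(p(z)-Nq)-\Phi(p(z))$. This is quadratic in $p(z)$, so (13) gives

$$
0\le G(UF)=G(U)\big(N\bar v(q')-\Phi(Nq')\big).
$$

Hence $\Phi(Nq')\le N\bar v(q')$ for all $q'$ near $q$. The solutions constructed in the proof of Corollary 1 attain equality at $q$ and give every pair in (12). Conversely, equality at $q$ forces (12) by the first- and second-order conditions. □

## 7 Illustration: Scarf's Example

We now return to the observation that prompted our question. The calculations in this section are exact.

### 7.1 Where the Prices Coincide

The modified Scarf example has six units with start-up cost 53, variable cost 3 and capacity 16. It has five with start-up cost 30, variable cost 2 and capacity 7. Five more have no start-up cost, variable cost 7, and output between 2 and 6 when on. The convex hull price is $44/7$ on $(0,35)$, $101/16$ on $(35,131)$, and 7 on $(131,161)$.

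Here the coincidence needs far less room than Corollary 1 asks for. Suppose $j$ identical marginal units must supply $t$ full capacities, where $1\le t\le j-1$. Let each pair of them be in the states (full, full), (full, off), (off, full) and (off, off) with probabilities

$$
\frac{t(t-1)}{j(j-1)},\qquad\frac{t(j-t)}{j(j-1)},\qquad\frac{t(j-t)}{j(j-1)},\qquad\frac{(j-t)(j-t-1)}{j(j-1)}.
$$

Keep cheaper units full and more expensive units off. The covariance of the marginal commitments is a nonnegative multiple of $I-\mathbf 1\mathbf 1^\top/j$. These moments are therefore 2-realizable, satisfy (4), and have cost $\bar v(d)$.

Thus every relaxation of width 2 equals $\bar v$ on $[7,28]$ and $[51,115]$. It also does so on $[133,161]$, where $v=\bar v$. The interiors of these intervals contain 22 of the 32 demands tested by Guo et al. (2021).

The coincidence does not hold everywhere. In (1), each equation $a^\top x=b$ implies $Xa=bx$, so equations may be multiplied by variables. Let $z_g$ be a commitment and $\bar z_g=1-z_g$ its slack. Then $X_{z_g\bar z_g}=0$. Multiplying the capacity equation by $\bar z_g$ gives $X_{p_g\bar z_g}=0$, and so $X_{p_gz_g}=p_g$. Multiplying the demand equation by $z_g$ now gives $p_g\le dz_g$. For $2\le d\le6$, every generator therefore costs at least 7 per unit of output, and one unit of the third type attains this. The SDP price at $d=5$ is 7, not $44/7$.

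### 7.2 The Corner Multiplier

The dual displayed in Guo et al. (2021) has no multiplier for the corner entry of $Y$, which amounts to fixing $\rho=0$. We do not know whether their computations used that form. It would account for the remaining demands, even with the exact copositive cone.

**Proposition 4.** *Let $T=1$, and let each generator be described, with slacks, by $\underline P_gz_g\le p_g\le\overline P_gz_g$, $z_g\le1$ and $z_g\in\{0,1\}$, where $0\le\underline P_g\le\overline P_g$. Let $\mathcal N\subseteq\mathcal K\subseteq\mathcal C$, and suppose $d>\max_g\underline P_g$ and $\bar v(d)<\infty$. With $\rho=0$, the pricing problem has value $\bar v(d)$, and $\lambda+2\Lambda d$ is a convex hull price for every optimal solution.*

*Proof.* The linear programming solution in the proof of Corollary 1 has $\rho=0$ and value $\bar v(d)$.

Conversely, $\rho=0$ makes the corner entry of $\Omega$ zero. Copositivity then forces its first row to be nonnegative, and its remaining block is copositive. Weak duality therefore applies to every $x\ge0$ and completely positive $X$ satisfying (1b) and (1c), with no further link between them.

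Let $x$ attain $\bar v(d')$, where $d'>\max_g\underline P_g$. Let $X^1$ be the second moment matrix of a distribution on $\mathcal X$ with mean $x$. Let $X^0$ be block diagonal, with block $g$ the second moment of a generator that runs at $\underline P_g$ with probability $z_g$ and is otherwise off. Both matrices are completely positive and satisfy (1c) together with $x$. Moreover,

$$
h_1^\top X^0h_1=\sum_gz_g\underline P_g^2\le(d')^2\le h_1^\top X^1h_1.
$$

Some convex combination of them satisfies (1b), so $\Phi(d')\le\bar v(d')$. This holds for all $d'$ near $d$, with equality at $d$ for an optimal solution. Since $\bar v$ is convex, $\Phi'(d)\in\partial\bar v(d)$. □

## 8 Conclusion

We compared semidefinite and convex hull prices in single-node markets with tightly formulated generators. Where the convex hull price is nearly constant over a range of order $kT$ generator sizes, relaxations of width $k$ have nearly the value and the price of convex hull pricing. Example 1 shows that approaching the exact copositive price can require cuts on a positive fraction of all generators.

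Several questions remain. Our radius is optimal in its dependence on $k$, but its constant is too large for a practical 24-hour market, and we do not know the best dependence on $T$. We have not treated network constraints. Finally, Theorem 2 relies on replication. We have not determined whether the higher levels of Parrilo's hierarchy give convex hull prices in the limit when all generators are different.
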